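# Regret Bounds for Discounted History Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual reinforcement learning studies a learner that is never reset, in an environment that may depend on the entire past. Deviation regret has been proposed as the measure of performance there. It asks how much a systematic change of behavior would have gained from each situation the learner actually reached. It was known how to estimate this regret, but not whether any learner can make it vanish in every environment. We show that this is possible if and only if future rewards are discounted geometrically. Up to absolute constants, the best asymptotic regret per step is the total variation distance from the discount to the nearest geometric one. In particular, it is $\Theta(\gamma^H)$ for the $H$-step window of the original definition, $H\ge2$. For geometric discounting we give a learner whose regret vanishes almost surely against all deviations at once, together with finite-time upper and lower bounds.

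## 1 Introduction

Most guarantees in reinforcement learning (RL) need a Markov state, and also some way to recover from mistakes. Continual RL assumes neither. The environment is a *history process*, in which the next observation may depend on everything that has happened. No learner can then match the best policy run from the beginning, since its first action may already do permanent damage.

For Markov decision processes (MDPs), Liu and Su (2020) avoided recovery assumptions by changing the benchmark. Their $\gamma$-regret compares the learner with the optimal discounted value *at the states it visits*. Elelimy et al. (2025) proposed a measure of the same kind, *deviation regret*, as a foundation for continual RL. They set the goal of making it vanish in any environment, and showed that it can be estimated consistently. To our knowledge, whether the goal can be met has remained open, even against two fixed policies.

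An example shows the difficulty. A learner can rest or work. Resting pays $1$. Working right after a rest costs $4$ and returns $8$ one step later, whatever is done then. Further work pays nothing. Evaluate each situation by the reward of the next two steps. Suppose that the learner rests in a fraction $f$ of the steps and starts working in a fraction $s$. The average two-step returns from the visited situations are as follows.

| Behavior | Return | Learner's regret |
|---|---|---|
| the learner | $2f+8s$ | |
| always rest | $2+8s$ | $2-2f$ |
| always work | $4f+8s$ | $2f$ |

The regrets sum to $2$, so even a learner that knows the environment regrets something forever.

The obstruction comes from how the future is weighted. We therefore ask which discounts allow vanishing deviation regret, and at what rate. Only the geometric discount used in $\gamma$-regret does. For that discount, the benchmark can be met with no assumption on the environment. The minimax regret against $N$ deviations is then $\tilde\Theta(\sqrt{NT/(1-\gamma)})$. With $A$ actions and polynomially many deviations, the optimal power of $T$ changes at $\gamma=1/A$.

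## 2 Preliminaries

We use the model of Elelimy et al. (2025). The action set is $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and the observation set is finite. A history is $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$. An *environment* $M$ is any rule for drawing $o_t\sim M(h_t,a_t)$. The reward $r_t\in[0,1]$ is a function of $(a_t,o_t)$.

A fixed map assigns to each history $h_t$ an *agent state* $s_t$ in a set $\mathcal S$ of finite size $S$. This state need not be Markov. A *policy* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$, where $\Delta(X)$ denotes the distributions on $X$. Fix a nonempty set $\Pi$ of policies.

A *learning rule* $\sigma$ maps histories to $\Delta(\Pi)$. At step $t$ it draws $\pi_t\sim\sigma(h_t)$ and plays $a_t\sim\pi_t(s_t)$. A *deviation* is a map $\phi:\Pi\to\Pi$, and the rule $\phi(\sigma)$ uses $\phi(\pi_t)$ in place of $\pi_t$. Note that $\sigma$ keeps reacting to the altered history. A constant map $\phi$ is called *external*.

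A *discount* is a probability distribution $c=(c_k)_{k\ge1}$. Define
$$V_c^\phi(h_t)=\mathbb E_{\phi(\sigma)}\Big[\sum_{k\ge1}c_k\,r_{t+k-1}\,\Big|\,h_t\Big],$$
where the process is started from $h_t$. Along the histories generated by $\sigma$, the *deviation regret* is
$$\mathrm{Regret}_c(T,\phi)=\sum_{t=0}^{T-1}\big(V_c^\phi(h_t)-V_c^{\mathrm{id}}(h_t)\big).$$

Two families of discounts are of particular interest.

- The *window* discount has $c_k\propto\gamma^{k-1}\mathbf 1[k\le H]$, with $\gamma\in(0,1]$. It gives the definition of Elelimy et al., up to the normalizing factor $\frac1T\sum_{k=0}^{H-1}\gamma^k$.
- The *geometric* discount has $g^\gamma_k=(1-\gamma)\gamma^{k-1}$, with $\gamma\in[0,1)$. This is their case $H=\infty$. Here we write $V_\gamma^\phi$ and $\mathrm{Regret}_\gamma$, and put $\tau=1/(1-\gamma)$.

Finally, let
$$D(c)=\min_{\gamma\in[0,1)}\tfrac12\|c-g^\gamma\|_1 .$$
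The minimum exists because the distance is continuous in $\gamma$, is below $1$ at $\gamma=1/2$, and tends to $1$ as $\gamma\to1$. Thus $D(c)=0$ exactly when $c$ is geometric. A window with $\gamma<1$ is $g^\gamma$ conditioned on $k\le H$, so every window has $D(c)\le\gamma^H$.

## 3 Related Work

The $\gamma$-regret of Liu and Su (2020) in an MDP is
$$\sum_{t=0}^{T-1}\big((1-\gamma)V^{*,\gamma}(s_t)-r_t\big).$$
Its minimax rate is $\tilde\Theta(\sqrt{\tau SAT})$ (He et al., 2021), and variance-dependent bounds are also known (Zamir et al., 2026). These results require a Markov state. Dong et al. (2022) allow any history process, but pay a term linear in $T$ unless the agent state determines the optimal action values.

Deviation regret extends *hindsight rationality*. Morrill et al. (2021) attain the latter for history processes that terminate and are repeated. Without repetition, Elelimy et al. (2025) prove that an importance sampling estimator of the regret is consistent when every action has probability bounded away from zero. Behdin et al. (2026) recommend the measure for deployed systems. We know of no earlier algorithm for minimizing it, or impossibility result for it, in general environments.

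Several other notions of regret address reactive environments. Policy regret restarts the comparator from time zero, and is linear against unbounded memory (Arora et al., 2012). Poland and Hutter (2005) and de Farias and Megiddo (2006) evaluate experts in the learner's own situations, but over phases that the learner chooses. Deviation regret starts a comparison at every step.

Geometric discounting is classically the only time-consistent sliding discount (Strotz, 1955; Lattimore and Hutter, 2011). That result says that optimal plans made at different times can disagree. Our lower bound concerns long-run averages, and shows that no behavior at all can compete with two constant policies. The sources of our algorithmic tools are listed in Section 6.3.

## 4 Lower Bounds

We prove two lower bounds. The first is linear in $T$ for every non-geometric discount, even when the environment is known. The second gives the cost of learning under a geometric discount. They are proved in Appendices A and B.

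**Theorem 1.** *Suppose that $\Pi$ contains the policies "always $0$" and "always $1$", with external deviations $\phi_0$ and $\phi_1$. For every discount $c$ there is a deterministic environment in which every learning rule satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac1T\Big(\tfrac34\mathrm{Regret}_c(T,\phi_0)+\tfrac14\mathrm{Regret}_c(T,\phi_1)\Big)\ge\frac{D(c)}{360}.$$
*For a window with $H\ge2$, the right side can be taken to be $\gamma^H/90$, with rewards that depend only on the last $H+1$ actions.*

Regret is linear in $c$, and the average of two different geometric discounts is not geometric. Hence no learner can guarantee vanishing regret for two discount factors simultaneously.

**Theorem 2.** *Let $\gamma\in(0,1)$, $k\ge1$, $2\le N\le A^k$ and $T\ge3(k+\tau)$. Put $x=\gamma^kT\tau/(k+\tau)$.*

*(i) There are a state map and $N$ policies such that, for every learning rule, some environment and some external deviation $\phi$ to one of these policies satisfy*
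$$\mathbb E[\mathrm{Regret}_\gamma(T,\phi)]\ge\frac{1}{2160}\min\big(x,\sqrt{N\tau x}\big).$$

*(ii) With $A^k$ policies and only $k+1$ agent states, the same bound holds with $(\gamma A)^k$ in place of $N$.*

## 5 Upper Bounds

Our learner takes a finite set $\Pi_0\subseteq\Pi$ and $N$ *kernels*. A kernel $P$ assigns to each history $h$ a stochastic matrix $P(h)$ on $\Pi_0$. A deviation that maps $\Pi_0$ into itself is an example. Operations on vectors in $\mathbb R^N$ are coordinatewise.

> **Algorithm 1: Exponential Weights on Deviation Traces**
>
> **Input:** $\gamma$, $\eta>0$, $\Pi_0$, kernels $P_1,\dots,P_N$.
>
> Let $w_0$ be uniform on $\{1,\dots,N\}$ and let $y_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Set $z_t=1-\gamma+\gamma y_{t-1}$ and $m_t=\langle w_t,z_t\rangle$.
> 2. Let $\sigma_t$ be a stationary distribution, chosen by a fixed rule, of $\frac1{m_t}\sum_iw_t(i)z_t(i)P_i(h_t)$.
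> 3. Let $p_t$ and $p_t^i$ be the action distributions at $s_t$ induced by $\sigma_t$ and $\sigma_tP_i(h_t)$.
> 4. Draw $\pi_t\sim\sigma_t$, play $a_t\sim\pi_t(s_t)$, and observe the loss $\ell_t=1-r_t$.
> 5. Set $\rho_t(i)=p_t^i(a_t)/p_t(a_t)$, $\;y_t=z_t\rho_t$, and $\hat y_t=y_t/(1+\eta\tau y_t)$.
> 6. Set $w_{t+1}\propto w_t\exp(-\eta\ell_t\hat y_t)$.

Three features matter for the analysis.

- The trace $y_t(i)$ adds up the importance weights of starting deviation $i$ at each earlier step.
- Step 2 makes the weighted trace $\langle w_t,y_t\rangle$ the same whichever action is drawn. This controls the importance weights without forced exploration.
- All updates are functions of the history, so the algorithm is a learning rule as defined in Section 2. On histories with $p_t(a_t)=0$, which only a deviation can reach, we set $\rho_t=1$.

The following bounds hold whatever the rule does after its first $T$ steps.

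**Theorem 3.** *Let $\Phi$ be a set of $N$ deviations that map a finite nonempty $\Pi_0\subseteq\Pi$ into itself. (Such a set exists if $\Pi$ is finite or the deviations are external.) Put $\Lambda=1+\ln N$. With a suitable $\eta$, in every environment, Algorithm 1 bounds $\mathbb E[\max_{\phi\in\Phi}\mathrm{Regret}_\gamma(T,\phi)]$ by*

*(i) $7\sqrt{\tau NT\Lambda}$;*

*(ii) $7\sqrt{AT\Lambda/(1-\gamma A)}$, if $\gamma A<1$;*

*(iii) $O_{A,\gamma}\big(T^\alpha\Lambda^{1-\alpha}\ln(eT)\big)$ with $\alpha=\frac{\ln A}{\ln(A/\gamma)}$, if $\gamma A\ge1$.*

*(iv) Moreover, if $\Pi$ is the set of all policies and $d=SA(A-1)$, suitable inputs give*
$$\mathbb E\Big[\sup_{\phi:\Pi\to\Pi}\mathrm{Regret}_\gamma(T,\phi)\Big]\le8(14d\tau)^{d/2}\sqrt{\tau T\big(1+d\ln(AT+1)\big)}.$$

**Theorem 4.** *For every $\Pi$ and every discount $c$ there is a learning rule such that, in every environment, almost surely*
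$$\limsup_{T\to\infty}\frac1T\sup_{\phi:\Pi\to\Pi}\mathrm{Regret}_c(T,\phi)\le D(c).$$

Theorems 1 and 4 answer the question of the introduction. The optimal asymptotic regret per step lies in $[D(c)/360,\,D(c)]$, and in $[\gamma^H/90,\,\gamma^H]$ for a window with $H\ge2$.

Theorem 2 shows that the finite-time rates are nearly tight.

- Take $k=1$ and $N=A$. For $\gamma\ge1/2$ and $T\ge3N\tau$, the lower bound is $\Omega(\sqrt{\tau NT})$. This matches (i) up to $\sqrt\Lambda$.
- Fix $A$ and $\gamma\in(0,1)$, and take $k=\lceil\ln T/\ln(A/\gamma)\rceil$ and $N=A^k\le AT^\alpha$. Then $N\ge x$, so the lower bound is $\Omega(T^\alpha/\ln T)$. The choice $k=1$, $N=2$ gives $\Omega(\sqrt T)$. Together with (ii) and (iii), the minimax regret over classes of at most $T$ deviations as in Theorem 3 is $\tilde\Theta(T^{\max(1/2,\alpha)})$.
- By Theorem 2(ii), an exponential dependence on $S$ in (iv) is necessary when $\gamma A>1$. We do not determine its optimal form.

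### 5.1 Proof of Theorem 3

Let $v_t=\langle w_t,y_t\hat y_t\rangle$. We use three lemmas, proved in Appendices C–E.

**Lemma 5.** *We have $p_t^i(a)=0$ whenever $p_t(a)=0$. Almost surely, for all $t<T$ and $n\le T$:*

*(i) $\langle w_t,y_t\rangle=m_t\le1$;*

*(ii) $\sum_{t<n}(1-m_t)\le\tau+\eta\tau\sum_{t<n}v_t$;*

*(iii) $w_{t+1}\le e^\eta w_t$.*

**Lemma 6.** *Let $q_t$ be an action distribution determined by $h_t$ that vanishes wherever $p_t$ does. Define scalars $y_t,\hat y_t$ as in Algorithm 1, with $\rho_t=q_t(a_t)/p_t(a_t)$. Let $x_t\in[0,1]$ be a function of $(a_t,o_t)$. Suppose that $U_t=U(h_t)\in[0,1]$ satisfies*
$$U_t=\mathbb E_{a_t\sim q_t}\big[(1-\gamma)x_t+\gamma U_{t+1}\mid h_t\big]\qquad(t<T).$$
*Then $X=\max_{0\le n\le T}\eta\sum_{t<n}(\hat y_tx_t-U_t)$ satisfies $\mathbb P(X\ge u)\le e^{-u}$ for all $u\ge0$.*

**Lemma 7.** *For every $t<T$:*

*(i) $\mathbb Ev_t\le N$;*

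*(ii) $\mathbb Ev_t\le(1-\gamma)A/(1-\gamma A)$, if $\gamma A<1$;*

*(iii) $\eta\tau\,\mathbb Ev_t\le(2AK+10)\gamma^K$, if $\gamma A\ge1$ and $\eta=A^{-K}\le1/(2\tau)$ for an integer $K\ge1$;*

*(iv) $\mathbb Ev_t\le(14d\tau)^d$, if $\Pi_0$ consists of the $A$ policies "always $a$" and each $P_i(h_t)$ depends only on $s_t$.*

Say that a kernel $P$ *$\varepsilon$-covers* $\phi$ if, for all $h_t$ and $\pi\in\Pi_0$, the distribution $\phi(\pi)(s_t)$ is within total variation $\varepsilon$ of $\sum_{\pi'}P(h_t)(\pi,\pi')\,\pi'(s_t)$. We first bound the regret against any $\phi$ that is $\varepsilon$-covered by some $P_i$. Fix $n\le T$.

The standard bound for exponential weights with nonnegative losses, which follows from $e^{-x}\le1-x+x^2/2$, gives
$$\sum_{t<n}\langle w_t,\hat y_t\rangle\ell_t\le\sum_{t<n}\hat y_t(i)\ell_t+\frac{\ln N}\eta+\frac\eta2\sum_{t<n}v_t .$$
Since $y_t-\hat y_t=\eta\tau y_t\hat y_t$, Lemma 5(i) gives $1-\langle w_t,\hat y_t\rangle=1-m_t+\eta\tau v_t\ge0$. By Lemma 5(ii), therefore,
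$$\sum_{t<n}\ell_t\le\sum_{t<n}\hat y_t(i)\ell_t+\frac{\ln N}\eta+\tau+\frac52\eta\tau\sum_{t<n}v_t.\tag{1}$$

Next we relate the traces to values. Define $U^i_T=0$ and, on all histories with $t<T$,
$$U^i_t=\mathbb E_{a_t\sim p^i_t}[(1-\gamma)\ell_t+\gamma U^i_{t+1}\mid h_t].$$
The function $1-V^\phi_\gamma$ is nonnegative and satisfies the same recursion, with an action distribution within total variation $\varepsilon$ of $p_t^i$. Backward induction, using $\varepsilon+\gamma\varepsilon\tau=\varepsilon\tau$, yields $U^i_t\le1-V^\phi_\gamma(h_t)+\varepsilon\tau$. Let $X_i$ be the variable of Lemma 6 for $(p^i_t,\ell_t,U^i_t)$. Then
$$\sum_{t<n}\hat y_t(i)\ell_t\le\sum_{t<n}\big(1-V_\gamma^\phi(h_t)\big)+\varepsilon\tau n+\frac{X_i}\eta.\tag{2}$$

For the learner's own value, let $X_0$ be the variable of Lemma 6 for $(p_t,r_t,V_\gamma^{\mathrm{id}})$. Here $y_t=1-\gamma^{t+1}$, so $1-\hat y_t\le\gamma^{t+1}+\eta\tau$. Hence
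$$\sum_{t<n}r_t\le\sum_{t<n}V_\gamma^{\mathrm{id}}(h_t)+\frac{X_0}\eta+\tau+\eta\tau n.\tag{3}$$

Add (1), (2) and (3), and recall that the regret never exceeds $T$. Simultaneously for all $n\le T$ and all $\varepsilon$-covered $\phi$,
$$\mathrm{Regret}_\gamma(n,\phi)\le Z+\varepsilon\tau n,\tag{4}$$
where
$$Z=\min\Big\{T,\ \frac{\ln N+X_0+\max_{1\le i\le N}X_i}\eta+2\tau+\eta\tau\Big(T+\frac52\sum_{t<T}v_t\Big)\Big\}\ge0.$$
Lemma 6 and a union bound give $\mathbb EX_0\le1$ and $\mathbb E\max_{1\le i\le N}X_i\le\Lambda$. Thus
$$\mathbb EZ\le\frac{2\Lambda}\eta+\min(T,2\tau)+\eta\tau\Big(T+\frac52\sum_{t<T}\mathbb Ev_t\Big).\tag{5}$$
If $\mathbb Ev_t\le C$ for a constant $C\ge1$, the choice $\eta=\sqrt{\Lambda/(\tau CT)}$ gives
$$\mathbb EZ\le\big(2+\sqrt2+\tfrac72\big)\sqrt{\tau CT\Lambda}\le7\sqrt{\tau CT\Lambda}.\tag{6}$$

For (i)–(iii), use the deviations themselves as kernels, so that $\varepsilon=0$. Parts (i) and (ii) follow from (6) and Lemma 7.

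For (iii) we may assume $T\ge\Lambda$, since otherwise the trivial bound $T$ suffices. Let $K$ be the least positive integer with $(A/\gamma)^K\ge T/\Lambda$ and $A^K\ge2\tau$, and take $\eta=A^{-K}\le\gamma^K$. By (5) and Lemma 7(iii),
$$\mathbb EZ\le2\Lambda A^K+2\tau+(\tau+5AK+25)\gamma^KT.$$
The claim follows because $A^K\le A\max\{(T/\Lambda)^\alpha,2\tau\}$, $\gamma^K\le(\Lambda/T)^{1-\alpha}$ and $K=O_{A,\gamma}(\ln(eT))$.

For (iv), let $\Pi_0$ consist of the policies "always $a$". On $\Pi_0$, any deviation acts through one $A\times A$ stochastic matrix per agent state. Take as kernels all such families of matrices whose entries are multiples of $1/(AT)$. There are at most $(AT+1)^d$ of them, and every deviation is $(1/T)$-covered by one. Apply (4), (6) and Lemma 7(iv). The covering error adds at most $\min(T,\tau)\le\sqrt{\tau T}$. ∎

## 6 Technical Discussions

### 6.1 Converting between Discounts

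The learner's own term in the regret is asymptotically the same for every discount.

**Lemma 8.** *For every discount, environment and learning rule, $\frac1T\sum_{t<T}\big(V_c^{\mathrm{id}}(h_t)-r_t\big)\to0$ almost surely.*

The proof is in Appendix F. Deviation regret is therefore $\sum_t(V_c^\phi(h_t)-r_t)$ up to $o(T)$. This sum is exactly $\gamma$-regret when the environment is an MDP, $c=g^\gamma$, and $\phi$ is the external deviation to an optimal policy. Changing the discount affects only the first term, by at most the total variation distance per step. Theorem 4 follows from this observation and a restarting schedule (Appendix G).

### 6.2 Lower Bound Proof Techniques

The environment of Theorem 1 tests whether the discount is memoryless. It pays for runs of certain lengths after a delay of $n$ steps, and charges for them at once. A delay does not change the learner's long-run average. It does change a deviation's value, by an amount that reflects the difference between $c$ and its tail after $n$ steps. Theorem 2 uses the change-of-measure argument for bandits (Auer et al., 2002). Its exponent arises because a successful trial is discounted by $\gamma^k$ in the benchmark, while a failed trial is paid for in full.

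### 6.3 Upper Bound Proof Techniques

The ingredients of Algorithm 1 have separate origins. Playing a stationary distribution of weighted deviations, including time-selection weights, comes from swap regret minimization (Blum and Mansour, 2007). Morrill et al. (2021) use that machinery in repeated processes. The recursion for $z_t$ is the follow-on trace of Sutton et al. (2016), and resembles the fixed-share update of Herbster and Warmuth (1998). The damping in $\hat y_t$ is a form of implicit exploration (Neu, 2015). Lemma 7(iv) bounds a sum of maximized likelihoods, as in Shtarkov (1987).

Xu et al. (2024) observed that redrawing a policy with probability $1-\gamma$ at each step gives unbiased estimates of discounted values. For external deviations, this suggests running a bandit algorithm over the resulting blocks. A general deviation is harder, because its value depends on how the learning rule reacts to it. Lemma 5 handles this dependence through the fixed point, and Lemma 6 gives concentration for traces of unbounded length.

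## A Proof of Theorem 1

For $n\ge0$, let
$$\bar c_n=\sum_{k>n}c_k,\qquad\kappa_n=\frac12\sum_{k\ge1}|c_{n+k}-\bar c_nc_k|.$$
We first show that, for each $n$, some environment forces the lower bound $\kappa_n/20$.

**The environment.** Fix $n$ and write $\kappa=\kappa_n\le1$ and $\delta_k=c_{n+k}-\bar c_nc_k$. The $\delta_k$ sum to zero, so their positive and negative parts each sum to $\kappa$. Let $f(k)=\mathbf 1[\delta_k>0]$ for $k\ge1$, and $f(0)=0$.

Let $R_t$ be the number of consecutive $1$'s at the end of $(a_0,\dots,a_{t-1})$, with $R_t=0$ for $t\le0$. Put $I_t=\mathbf 1[R_t=0]$ and
$$x_t=f(R_{t-n})-\bar c_nf(R_t)+\tfrac\kappa2I_t\in[-1,\tfrac32].$$
The reward at step $t$, which is also the observation, is $r_t=\frac25(1+x_{t+1})$.

**The two deviations.** Let $B_t=\sum_{k=1}^nc_kf(R_{t+k-n})$, which is determined by $h_t$. Playing $0$ from step $t$ on gives $R_{t+k}=0$ for all $k\ge1$. Playing $1$ gives $R_{t+k}=R_t+k$. Hence $V_c^{\phi_j}(h_t)=\frac25(1+F^j_t)$, where
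$$F^0_t=B_t+\frac\kappa2,\qquad F^1_t=B_t+\sum_{k\ge1}\delta_kf(R_t+k).$$
The last sum equals $\kappa$ if $R_t=0$, and is at least $-\kappa$ otherwise. Therefore
$$\tfrac34F_t^0+\tfrac14F_t^1\ge B_t+\tfrac{3\kappa}8+\tfrac\kappa4(2I_t-1)=B_t+\tfrac\kappa2I_t+\tfrac\kappa8 .$$

**The learner.** By shifting indices, on every action sequence both $\sum_{t<T}(B_t+\frac\kappa2I_t)$ and $\sum_{t<T}x_{t+1}$ equal
$$(1-\bar c_n)\sum_{t<T}f(R_t)+\frac\kappa2\sum_{t<T}I_t+O(n+1).$$
Consequently
$$\sum_{t<T}\Big(\tfrac34V_c^{\phi_0}(h_t)+\tfrac14V_c^{\phi_1}(h_t)-r_t\Big)\ge\frac{\kappa T}{20}-O(n+1).$$
Lemma 8 turns this into the lower bound $\kappa_n/20$.

**Windows.** Let $\Gamma_j=\sum_{k=0}^{j-1}\gamma^k$ and $n=\lfloor H/2\rfloor$, so that $\bar c_n=\gamma^n\Gamma_{H-n}/\Gamma_H$. Then $\delta_k=(\gamma^n-\bar c_n)c_k>0$ for $k\le H-n$, and $\delta_k=-\bar c_nc_k$ for larger $k$. Since $\Gamma_j/\Gamma_H\ge j/H$ for $j\le H$,
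$$\kappa_n=\bar c_n\bar c_{H-n}=\gamma^H\frac{\Gamma_n\Gamma_{H-n}}{\Gamma_H^2}\ge\gamma^H\frac{n(H-n)}{H^2}\ge\frac29\gamma^H.$$
This gives $\gamma^H/90$. Here $f(k)=\mathbf 1[1\le k\le H-n]$, so $r_t$ depends only on $a_{t-H},\dots,a_t$.

**General discounts.** The next lemma completes the proof. Stability of the memoryless property is a classical subject (Azlarov and Volodin, 1986); we prove the version we need.

**Lemma 9.** *Some $n$ satisfies $\kappa_n\ge D(c)/18$.*

*Proof.* Let $m\ge1$ be the least integer with $\bar c_m\le1/2$, and let $\kappa=\max_{n\le m}\kappa_n$. Comparing both products below with $c_{j+k-1}$ gives
$$\sum_{j,k=1}^m|\bar c_{j-1}c_k-\bar c_{k-1}c_j|\le4m\kappa.$$
Let $W=\sum_{j=1}^m\bar c_{j-1}\ge\max(1,m/2)$ and $p=(1-\bar c_m)/W\in(0,1]$. Move the sum over $j$ inside the absolute value and divide by $W$ to get
$$\sum_{k=1}^m|c_k-p\,\bar c_{k-1}|\le8\kappa.\tag{7}$$

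Let $g=g^{1-p}$, with tails $\bar g_n$. Using independent uniform variables $\xi_k$ on $[0,1]$, let $L$ be the first $k$ with $\xi_k\le c_k/\bar c_{k-1}$, and $L'$ the first $k$ with $\xi_k\le p$. Then $L\sim c$ and $L'\sim g$. The probability that $\min(L,m+1)\ne\min(L',m+1)$ is at most the left side of (7). So
$$\sum_{k=1}^m|c_k-g_k|+|\bar c_m-\bar g_m|\le16\kappa.$$
Since $g_{m+k}=\bar g_mg_k$, the triangle inequality also gives
$$\sum_{k\ge1}|c_{m+k}-g_{m+k}|\le2\kappa+\bar c_m\|c-g\|_1+|\bar c_m-\bar g_m|.$$
Together these show $\|c-g\|_1\le18\kappa+\frac12\|c-g\|_1$. Hence $D(c)\le18\kappa$. ∎

## B Proof of Theorem 2

**The environments for (i).** Let $m=\lceil\tau\rceil$. After $m$ idle steps, time is divided into rounds of $k+m$ steps. The first $k$ actions of a round spell a word in $\mathcal A^k$. The next action is a *bet* on that word if it equals $1$, and a *pass* otherwise.

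A bet draws one fresh Bernoulli variable, whose value is paid in each of the last $m$ steps of the round, starting with the step of the bet. All other rewards are $1/2$. The observation is the reward.

Fix a set $\Theta$ of $N$ words and $\epsilon\in(0,1/12]$. In $M_\theta$, the Bernoulli mean is $\frac12+\epsilon$ for the word $\theta$ and $\frac12-\epsilon$ for all others. In $M_0$ it is always $\frac12-\epsilon$.

The agent state is the word spelled so far during the first $k+1$ steps of a round, and "idle" otherwise. The policy $\pi_\theta$ plays the letters of $\theta$ and bets only on $\theta$. Let $\phi_\theta$ be the external deviation to it.

Since $k+m\le\frac32(k+\tau)\le T/2$, the number $J$ of complete rounds in $T$ steps satisfies
$$J\ge\Big\lfloor\frac T{k+m}\Big\rfloor-1\ge\frac T{3(k+m)}\ge\frac{2T}{9(k+\tau)}.\tag{8}$$

**Regret as a sum of gaps.** In $M_\theta$, write $V=V_\gamma^{\phi_\theta}$ and
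$$\Delta_t=V(h_t)-\mathbb E[(1-\gamma)r_t+\gamma V(h_{t+1})\mid h_t,a_t].$$
Let $b=\epsilon(1-\gamma^m)\ge\epsilon/2$. Under $\pi_\theta$, the value of later rounds does not depend on the current round. Hence:

- $\Delta_t=\gamma^{k-j+1}b\ge\gamma^kb$ if $a_t$ is the first wrong letter of a round, in position $j$;
- $\Delta_t=b$ if $a_t$ passes on $\theta$ or bets on another word;
- $\Delta_t=0$ otherwise.

Telescoping gives $V(h_t)-V_\gamma^{\mathrm{id}}(h_t)=\sum_{j\ge0}\gamma^j\mathbb E[\Delta_{t+j}\mid h_t]$. In the sum over $t<T$, each $\Delta_u$ with $m\le u<T$ has weight $\tau(1-\gamma^{u+1})\ge\tau/2$. If $G$ is the sum of the gaps in the $J$ rounds, then
$$\mathbb E_\theta[\mathrm{Regret}_\gamma(T,\phi_\theta)]\ge\frac\tau2\,\mathbb E_\theta G.\tag{9}$$

Put $B=\gamma^kJ/2$ and $L=\lceil B\rceil$. Let $n_\theta$ count the bets on $\theta$ among the first $L$ bets in these rounds. Then
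$$G\ge bB(1-n_\theta/L).\tag{10}$$
Indeed, if there are fewer than $L$ bets, then at least $J/2$ rounds have no bet, and each contributes at least $\gamma^kb$. Otherwise at least $L-n_\theta$ bets are on wrong words.

**Change of measure.** Take $\epsilon=\frac1{12}\min(1,\sqrt{N/L})$. Some $\theta\in\Theta$ has $\mathbb E_0n_\theta\le L/N$. Stop the history after the $L$-th bet or the $J$-th round, whichever comes first. By the chain rule, the relative entropy of its law under $M_0$ with respect to its law under $M_\theta$ is
$$\mathbb E_0[n_\theta]\;\mathrm{kl}(\tfrac12-\epsilon,\tfrac12+\epsilon)\le16\epsilon^2L/N.$$
Pinsker's inequality gives $\mathbb E_\theta[n_\theta/L]\le1/N+\sqrt{8\epsilon^2L/N}\le3/4$. With (9) and (10),
$$\mathbb E_\theta[\mathrm{Regret}_\gamma(T,\phi_\theta)]\ge\frac{\tau B}{192}\min\big(1,\sqrt{N/L}\big).\tag{11}$$
If $B\le N$ then $L\le N$, and otherwise $L\le\frac32B$. So the right side is at least $\frac1{240}\min(\tau B,\sqrt{N\tau\cdot\tau B})$. By (8), $\tau B\ge x/9$, which proves (i).

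**Part (ii).** Let $\Theta=\mathcal A^k$, and let every word be bet on automatically. The agent state now records only the position in the word, or "idle". The only nonzero gap in a round is at its first wrong letter, and it is at least $\gamma^kb$. Thus (10) and (11) hold with $B=\gamma^kJ$, $L=J$ and $N=A^k$. Now $N/L=(\gamma A)^k/B$, and again $\tau B\ge x/9$. ∎

## C Proof of Lemma 5

Stationarity of $\sigma_t$ gives, for every action $a$,
$$\sum_iw_t(i)z_t(i)p_t^i(a)=m_tp_t(a).$$
All $w_t(i)z_t(i)$ are positive, so $p_t^i$ vanishes wherever $p_t$ does. Taking $a=a_t$ and dividing by $p_t(a_t)$ gives $\langle w_t,y_t\rangle=m_t$.

The update multiplies $w_t(i)$ by a nonincreasing function of $y_t(i)$ and renormalizes. By Chebyshev's association inequality, $\langle w_{t+1},y_t\rangle\le\langle w_t,y_t\rangle$. The normalizer is at most $1$, so we also have $w_{t+1}\ge w_t(1-\eta\hat y_t)$. Therefore
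$$m_t-\eta v_t\le\langle w_{t+1},y_t\rangle\le m_t.$$
Now $m_0=1-\gamma$ and $m_{t+1}=1-\gamma+\gamma\langle w_{t+1},y_t\rangle$. Induction gives $m_t\le1$, which completes (i). It also gives $1-m_{t+1}\le\gamma(1-m_t)+\eta v_t$, and unrolling and summing this proves (ii).

By Jensen's inequality, the normalizer is at least $\exp(-\eta\langle w_t,\hat y_t\rangle)\ge e^{-\eta}$. This proves (iii). ∎

## D Proof of Lemma 6

Define
$$W_n=(1+\eta\tau\gamma\,y_{n-1}U_n)\exp\Big(\eta\sum_{t<n}(\hat y_tx_t-U_t)\Big),$$
so that $W_0=1$. We show that $W_n$ is a supermartingale.

Let $b=1+\eta\tau\gamma y_tU_{t+1}$ and $u=\eta y_tx_t$. Since $\tau\gamma+1=\tau$, we have $b+u\le1+\eta\tau y_t$. Thus $\ln\frac{b+u}b\ge\frac u{b+u}\ge\eta\hat y_tx_t$, that is,
$$b\,e^{\eta\hat y_tx_t}\le b+u=1+\eta\tau y_t\big((1-\gamma)x_t+\gamma U_{t+1}\big).$$
Recall that $y_t=z_t\rho_t$, where $z_t$ is determined by $h_t$. The factor $\rho_t$ changes the law of $a_t$ from $p_t$ to $q_t$. So the conditional expectation of the right side given $h_t$ is
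$$1+\eta\tau z_tU_t=1+\eta\tau\gamma y_{t-1}U_t+\eta U_t\le(1+\eta\tau\gamma y_{t-1}U_t)\,e^{\eta U_t}.$$
This proves $\mathbb E[W_{t+1}\mid h_t]\le W_t$. Since $e^X\le\max_nW_n$, the maximal inequality for nonnegative supermartingales gives the claim. ∎

## E Proof of Lemma 7

Fix $t$, and let $Y_k(i)=\prod_{u=t-k+1}^t\rho_u(i)$ for $1\le k\le t+1$. Then
$$y_t=\sum_{k=1}^{t+1}g_k^\gamma Y_k,\qquad\mathbb E[Y_k(i)\mid h_{t-k+1}]=1.$$
By Lemma 5(i), $v_t\le\max_iy_t(i)$. Hence
$$\mathbb Ev_t\le\sum_{k=1}^{t+1}g_k^\gamma\,\mathbb E\max_iY_k(i).\tag{12}$$

**(i)** Bound the maximum in (12) by the sum over $i$.

**(ii)** We have $\rho_u(i)\le1/p_u(a_u)$ and $\mathbb E[1/p_u(a_u)\mid h_u]\le A$. So $\mathbb E\max_iY_k(i)\le A^k$, and (12) is bounded by a geometric series with the stated sum.

**(iii)** Write $y_t=y'+y''$, where $y'$ collects the terms with $k\le K$. In a coordinate with $y'\ge y''$, we have $\hat y_t\le2y'$. In any other coordinate, $y_t\le2y''$ and $\hat y_t\le1/(\eta\tau)$. With Lemma 5(i), this gives
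$$\eta\tau v_t\le2\eta\tau\max_iy'(i)+2\langle w_t,y''\rangle.$$
The expectation of the first term is at most $2A^{-K}\sum_{k=1}^K\gamma^{k-1}A^k\le2K\gamma^{K-1}\le2AK\gamma^K$.

For the second term, Lemma 5(iii) gives $w_t\le e^{\eta(k-1)}w_{t-k+1}$, and $w_{t-k+1}$ is determined by $h_{t-k+1}$. Hence
$$\mathbb E\langle w_t,y''\rangle\le\sum_{k>K}(1-\gamma)(\gamma e^\eta)^{k-1}=\frac{(1-\gamma)\gamma^Ke^{\eta K}}{1-\gamma e^\eta}\le5\gamma^K.$$
Here we used $\eta K\le1/2$ and $1-\gamma e^\eta\ge1-e^{-(1-\gamma)/2}\ge(1-\gamma)/3$.

**(iv)** Identify $\Pi_0$ with $\mathcal A$, so that $p_u^i=p_uP_i(s_u)$. Fix $k$. Let $\mathcal G$ be the set of distributions on $\mathcal A$ whose entries are multiples of $1/((A-1)(k+1))$. Then
$$|\mathcal G|=\binom{(A-1)(k+2)}{A-1}\le(3ek)^{A-1}.$$
Every $q\in\Delta(\mathcal A)$ satisfies $q\le(1+1/k)q'$ for some $q'\in\mathcal G$. Indeed, the integers $\lceil(A-1)kq_a\rceil$ sum to at most $(A-1)(k+1)$, and can be increased until they reach this sum.

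Apply this to each of the $SA$ rows of $P_i$. We obtain a family $Q$ of matrices with rows in $\mathcal G$ such that
$$Y_k(i)\le e\prod_{u=t-k+1}^t\frac{(p_uQ(s_u))(a_u)}{p_u(a_u)}.$$
For each fixed $Q$ the product has expectation at most $1$. There are at most $(3ek)^d$ families, so $\mathbb E\max_iY_k(i)\le e(3ek)^d$. Finally,
$$\sum_{k\ge1}g_k^\gamma k^d\le\sum_{k\ge1}g_k^\gamma\,k(k+1)\cdots(k+d-1)=d!\,\tau^d.$$
Since $d\ge2$, (12) is at most $e(3ed\tau)^d\le(14d\tau)^d$. ∎

## F Proof of Lemma 8

Fix $k$ and let $\xi_t=\mathbb E[r_{t+k-1}\mid h_t]-r_{t+k-1}$. Along each residue class of $t$ modulo $k$, these are bounded martingale differences. Their averages therefore tend to zero almost surely. Also $|\sum_{t<T}(r_{t+k-1}-r_t)|\le k$. So almost surely, for all $k$,
$$\frac1T\sum_{t<T}\big(\mathbb E[r_{t+k-1}\mid h_t]-r_t\big)\to0.$$
These averages lie in $[-1,1]$. Multiply by $c_k$, sum over $k$, and apply dominated convergence. ∎

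## G Proof of Theorem 4

Choose $\gamma$ attaining $D(c)$. Measure the distance between two policies by the largest total variation distance over agent states. Since $\mathcal S$ is finite, for each integer $u\ge1$ there is a finite $(1/u)$-net $\Pi_u\subseteq\Pi$, and we may take $\Pi_1$ to be a singleton. Every deviation is $(1/u)$-covered by one of the $N_u=|\Pi_u|^{|\Pi_u|}$ maps from $\Pi_u$ to itself. Let $u_j$ be the largest $u\le j$ with $N_u\le j$. Then $u_j\to\infty$.

Divide time into epochs $j=1,2,\dots$ of length $2^j$. In epoch $j$, restart Algorithm 1 on $\Pi_{u_j}$, with these maps as kernels and with $\eta$ as in Theorem 3(i). Given the history at the start of an epoch, the remaining interaction is again a history process. By (4), (6) and Lemma 7(i), the regret of every deviation over every initial part of epoch $j$ is at most $Z_j+\tau2^j/u_j$, where
$$Z_j\ge0,\qquad\mathbb EZ_j\le7\sqrt{\tau j\,2^j(1+\ln j)}.$$
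Since $\sum_j\mathbb EZ_j/2^j<\infty$, we have $Z_j/2^j\to0$ almost surely. If step $T$ falls in epoch $J$, it follows that
$$\sup_\phi\mathrm{Regret}_\gamma(T,\phi)\le\sum_{j\le J}\Big(Z_j+\frac{\tau2^j}{u_j}\Big)=o(2^J)=o(T).$$

Rewards lie in $[0,1]$, so $V_c^\phi\le V_\gamma^\phi+D(c)$ for every $\phi$ and every history. Lemma 8, applied to $c$ and to $g^\gamma$, gives $\sum_{t<T}\big(V_\gamma^{\mathrm{id}}(h_t)-V_c^{\mathrm{id}}(h_t)\big)=o(T)$ almost surely. Hence $\sup_\phi\mathrm{Regret}_c(T,\phi)\le D(c)\,T+o(T)$ almost surely. ∎
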